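# A Short Proof that the Stubborn Algorithm is Resolute and Reliable

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans, Rajagopalan and Vazirani showed that their Stubborn algorithm, run on any countable class of stochastic sources, changes its hypothesis finitely often in expectation and predicts nearly as well as the true source. We derive both halves of this theorem from one elementary inequality. Summed over all sources, the inequality bounds the mispredictions. Summed over all sources except the current hypothesis, it bounds the changes of hypothesis. The algorithm is unchanged, and both bounds are stronger than the original ones.

## 1 Introduction

A learner watches a single run of an unknown random process and must name a model of it after every bit. The models come from a countable list that contains the true one. We would like the learner to settle on a model, and we would like the models it names along the way to predict well. Evans, Rajagopalan and Vazirani [2] proved that a simple rule achieves both goals: keep the current model until another is twice as probable a posteriori. They called this rule the Stubborn algorithm. Our purpose is to give a short proof of their theorem.

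Prediction from a single selected model has been studied a good deal since then, under the name of minimum description length (MDL). Poland and Hutter [8] bound the total squared prediction error of the most probable model, by way of two auxiliary predictors. Milovanov [7] proves a bound of the same type under a heavier complexity penalty. Li, Mao, Teng and Yang [6] study approximate MDL, of which the Stubborn algorithm is an instance. For a pair of sources, their Lemma A.2 bounds the squared error incurred while the likelihood ratio exceeds a threshold. Summing such a bound over the class gives our estimate (4) up to a constant, so we claim no novelty for that estimate or for the $\sqrt n$ rate that follows from it.

Our main tool is also classical. Square roots of likelihood ratios were used by Kakutani [5], and for dependent sequences by Vovk [9] and by Hutter and Muchnik [4]. Walker [10, Section 5] sums them over a countable class to prove Bayesian consistency, assuming that the square roots of the prior weights are summable. Barron and Cover [1] use a related condition for MDL.

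What we add is the observation that the same tool counts changes of hypothesis, once the current hypothesis is left out of the sum. The nearest antecedent we know is [8, Lemma 4], which shows that the Bayes mixture with its largest term removed is a semimeasure. Switching only after an improvement by a fixed factor is also familiar in control theory as hysteresis [3]. However, we know of no earlier proof of the switching bound of [2] besides the original one. None of the cited results is assumed below.

## 2 The Problem and Results

An identification algorithm assigns a hypothesis from the class $\mathcal M$ to each finite prefix of the output of an unknown source $M^*\in\mathcal M$. In the terminology of [2], it is *resolute* if its expected number of changes of hypothesis is finite. It is *reliable* if, over the first $n$ bits, its hypotheses make only $o(n)$ more mispredictions in expectation than $M^*$ does.

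The Stubborn algorithm uses the prior weights $\pi(M)=2^{-c|M|}$. The bounds of [2] and the bounds proved here are as follows.

| | In [2], for $c>3$ | Here, for $c>2$ |
|---|---|---|
| Changes of hypothesis | $O(\pi(M^*)^{-1})$ | $O(\pi(M^*)^{-1/2})$ |
| Excess mispredictions | $O(n^{2/3}\,\pi(M^*)^{-1/3})$ | $O(n^{1/2}\,\pi(M^*)^{-1/4})$ |

The original proof treats the two properties by separate methods. For resoluteness, it bounds the set of machines ever guessed, balances upward against downward switches in the enumeration, and runs an induction for each pair of machines. For reliability, it passes through two-machine classes and two auxiliary algorithms, determines a worst-case pair of sources, and applies Chernoff bounds. The later work on MDL can replace the second argument, but that still leaves the first.

We need neither argument. Give each machine a *score*, the square root of its posterior odds against $M^*$. No score increases in expectation when a bit arrives. A change of hypothesis lowers the total score of the machines *not* being guessed by at least $1/4$, and this gives resoluteness. An error of $d$ in the predicted probability lowers the expected total score of *all* machines by at least $d^2/6$, and this gives reliability.

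## 3 Model

A source $M$ is a probability distribution on infinite binary sequences. We write $M[x]$ for the probability that its output begins with the finite string $x$. For a bit $a$, put $M[a|x]=M[xa]/M[x]$, with the value $1/2$ if $M[x]=0$. After $x$, the source $M$ *predicts* 0 if $M[x0]>M[x1]$, and 1 otherwise.

The class is $\mathcal M=\{M_1,M_2,\dots\}$, and machines with different indices are regarded as different. Logarithms are to base 2. The size of $M_i$ is $|M_i|=\lceil\log i\rceil$, so its weight satisfies $\pi(M_i)=2^{-c|M_i|}\le i^{-c}$.

All expectations are over the output $\mathbf x=x_1x_2\cdots$ of $M^*$, and $E_t$ denotes expectation conditioned on $x_1\cdots x_t$. We need only consider strings $x$ with $M^*[x]>0$.

## 4 The Stubborn algorithm

We recall the algorithm of [2]. Let

$$\phi(M,x)=c|M|+\log\frac1{M[x]}=-\log\big(\pi(M)M[x]\big),$$

and let $H(x)$ be the first machine that minimizes $\phi(\cdot,x)$. The minimum is attained because $\pi(M_i)\to0$. The algorithm's guess $G$ is $M_1$ on the empty string, and thereafter

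$$G(xa)=\begin{cases}G(x)&\text{if }\phi(G(x),xa)<\phi(H(xa),xa)+1,\\ H(xa)&\text{otherwise.}\end{cases}$$

Write $G_t=G(x_1\cdots x_t)$. The algorithm predicts $x_{t+1}$ as $G_t$ does.

Our bounds are expressed through a single quantity. For $c>2$, let

$$S\overset{\text{def}}{=}\sum_{M\in\mathcal M}\sqrt{\frac{\pi(M)}{\pi(M^*)}}\;\le\;2^{c|M^*|/2}\sum_{i\ge1}i^{-c/2}\;\le\;\frac{c}{c-2}\,2^{c|M^*|/2}.\tag{1}$$

**Theorem 1** *Let $c>2$. For every countable class $\mathcal M$ and every $M^*\in\mathcal M$, the Stubborn algorithm makes, in expectation,*

*A. at most $4S$ changes of hypothesis over the whole infinite sequence, and*

*B. at most $5\sqrt{nS}$ more mispredictions than $M^*$ on the first $n$ bits, for every $n$.*

When $c>3$, inequality (1) shows that these bounds are at most $12\cdot2^{c|M^*|/2}$ and $9\sqrt n\,2^{c|M^*|/4}$. They therefore imply the bounds $O(1/\pi(M^*))$ and $O(n^{2/3}2^{c|M^*|/3})$ of Theorems 1A and 1B of [2].

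## 5 Resoluteness

Let $I_t$ be 1 if $G_{t+1}\ne G_t$ and 0 otherwise. The first half of Theorem 1 reads as follows.

**Theorem 1A.** *If $c>2$, then $E\sum_{t\ge0}I_t\le4S$.*

Define the *score* of $M$ at time $t$ by

$$s_t(M)\overset{\text{def}}{=}\sqrt{\frac{\pi(M)\,M[x_1\cdots x_t]}{\pi(M^*)\,M^*[x_1\cdots x_t]}}.$$

The scores sum to $S$ at time 0, and to at most $S/\sqrt{M^*[x_1\cdots x_t]}<\infty$ at time $t$. The top score is always at least $s_t(M^*)=1$.

In these terms, the algorithm starts at a machine with the top score. It keeps its guess while that guess has more than $1/\sqrt2$ times the top score, and otherwise moves to a machine with the top score. Since $1-1/\sqrt2>1/4$, we have for all $t$

$$s_t(G_t)\ge 1/\sqrt2,\tag{2}$$

$$s_{t+1}(G_{t+1})-s_{t+1}(G_t)\ge I_t/4.\tag{3}$$

We need one lemma, the standard one-step Hellinger estimate (compare [4, 9, 10]). With $x=x_1\cdots x_t$, let $\delta_t(M)=\big|M[0|x]-M^*[0|x]\big|$.

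**Lemma 2** *For every $M\in\mathcal M$ and $t\ge0$,*

$$E_t\,s_{t+1}(M)\le\Big(1-\tfrac14\delta_t(M)^2\Big)s_t(M).$$

**Proof:** Put $p_a=M^*[a|x]$ and $q_a=M[a|x]$. With probability $p_a$ the next bit is $a$, and the score is then multiplied by $\sqrt{q_a/p_a}$. The expected multiplier is

$$\sum_{a\in\{0,1\}}\sqrt{p_aq_a}=1-\frac12\sum_{a\in\{0,1\}}\big(\sqrt{p_a}-\sqrt{q_a}\big)^2.$$

Each of the two squares is at least $\delta_t(M)^2/4$, because $\delta_t(M)=|p_a-q_a|\le2\,|\sqrt{p_a}-\sqrt{q_a}|$. ■

**Proof (Theorem 1A):** Consider the total score of the rivals of the current guess,

$$R_t=\sum_{M\ne G_t}s_t(M).$$

A change of hypothesis removes $G_{t+1}$ from the rivals and puts $G_t$ in its place. Hence, by (3),

$$R_{t+1}+I_t/4\;\le\sum_{M\ne G_t}s_{t+1}(M).$$

The first $t$ bits determine $G_t$, so Lemma 2 applies to each term on the right and gives $E_t[R_{t+1}+I_t/4]\le R_t$. Taking expectations and summing over $t<n$, we get

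$$\tfrac14\,E\sum_{t<n}I_t\;\le\;R_0-E\,R_n\;\le\;S.$$

Now let $n\to\infty$. ■

## 6 Reliability

Let $F(A,x)$ count the bits of $x$ that a predictor $A$ gets wrong. The second half of Theorem 1 reads as follows.

**Theorem 1B.** *If $c>2$, then for every $n$,*

$$E\big[F(\textit{Stubborn},x_1\cdots x_n)-F(M^*,x_1\cdots x_n)\big]\le5\sqrt{nS}.$$

**Proof:** Let $d_t=\delta_t(G_t)$, and let $T_t=\sum_M s_t(M)$ be the total score of all machines. Sum Lemma 2 over $\mathcal M$, keeping the negative term only for $M=G_t$. By (2),

$$E_t\,T_{t+1}\;\le\;T_t-\tfrac14\,d_t^2\,s_t(G_t)\;\le\;T_t-d_t^2/6.$$

Since $T_0=S$ and $T_n\ge0$, taking expectations and summing gives

$$\sum_{t<n}E\,d_t^2\le6S.\tag{4}$$

Suppose that, after $x=x_1\cdots x_t$, the source $M^*$ predicts $a$ while $G_t$ predicts $b\ne a$. Then $G_t[a|x]\le G_t[b|x]$, so the algorithm's conditional probability of error exceeds that of $M^*$ by

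$$M^*[a|x]-M^*[b|x]\;\le\;G_t[a|x]-G_t[b|x]+2d_t\;\le\;2d_t.$$

If the two predictions agree, the excess is 0. By Cauchy–Schwarz and (4), the total expected excess is therefore at most

$$2\sum_{t<n}E\,d_t\;\le\;2\sqrt{n\sum_{t<n}E\,d_t^2}\;\le\;\sqrt{24\,nS}\;\le\;5\sqrt{nS}.\qquad\blacksquare$$

This completes the proof of Theorem 1.

## 7 Open questions and other work

The same proof covers every $c>1$ if the square root in the score is replaced by a power $\alpha$ with $1/c<\alpha<1$. If $M^*=M_k$, the initial total score is then at most $(2k)^{c\alpha}\sum_i i^{-c\alpha}=O(k^{c\alpha})$. The constants $1/\sqrt2$ and $1/4$ in (2) and (3) become $2^{-\alpha}$ and $1-2^{-\alpha}$. To adapt Lemma 2, put $\theta=2\min(\alpha,1-\alpha)$. The weighted inequality of arithmetic and geometric means gives, for $z\ge0$,

$$z^\alpha\le\begin{cases}\theta\sqrt z+(1-\theta)&\text{if }\alpha\le1/2,\\ \theta\sqrt z+(1-\theta)z&\text{if }\alpha\ge1/2.\end{cases}$$

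The ratio $z=q_a/p_a$ has conditional mean at most 1, so the lemma holds with $\theta/4$ in place of $1/4$. Taking $\alpha$ close to $1/c$, we obtain for every $\eta>0$ an expected $O(k^{1+\eta})$ changes and $O(\sqrt{nk^{1+\eta}})$ excess mispredictions. The constants depend only on $c$ and $\eta$.

For the Stubborn algorithm, the exponent $1+\eta$ cannot be lowered below 1 in either bound. Following [8, Example 8], let $M_i$ output $1^{i-1}000\cdots$ with certainty. After seeing $1^j$, the algorithm guesses $M_{j+1}$, which predicts 0. If $M^*=M_k$, the algorithm thus errs and changes its hypothesis on each of the first $k-1$ bits, while $M^*$ never errs.

Two questions are posed at the end of [2]. One concerns the gap between the $O(n^{2/3})$ upper bound and an $\Omega(\sqrt n)$ lower bound announced there without proof. Theorem 1B shows that the Stubborn algorithm itself attains the order $\sqrt n$. The other asks whether some algorithm needs only polylogarithmically many changes in $1/\pi(M^*)$. The example above shows that such an algorithm would have to differ from the Stubborn algorithm, and we do not settle that question here.

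## References

[1] A. Barron and T. Cover, Minimum complexity density estimation, *IEEE Trans. Inform. Theory*, vol. 37(4), pages 1034–1054, 1991.

[2] W. Evans, S. Rajagopalan and U. Vazirani, Choosing a reliable hypothesis, *Proc. 6th Conference on Computational Learning Theory*, pages 269–276, 1993.

[3] J. Hespanha, D. Liberzon and A. S. Morse, Bounds on the number of switchings with scale-independent hysteresis: applications to supervisory control, *Proc. 39th IEEE Conference on Decision and Control*, 2000.

[4] M. Hutter and An. Muchnik, Universal convergence of semimeasures on individual random sequences, *Proc. 15th Conference on Algorithmic Learning Theory*, pages 234–248, 2004.

[5] S. Kakutani, On equivalence of infinite product measures, *Ann. of Math.*, vol. 49, pages 214–224, 1948.

[6] Q. Li, X. Mao, S.-H. Teng and G. Yang, Prediction under imperfect compression: a theory of approximate MDL, arXiv:2606.04834, 2026.

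[7] A. Milovanov, Predictions and algorithmic statistics for infinite sequences, arXiv:2005.03467, 2020.

[8] J. Poland and M. Hutter, Asymptotics of discrete MDL for online prediction, *IEEE Trans. Inform. Theory*, vol. 51(11), pages 3780–3795, 2005. Statement numbers refer to arXiv:cs/0506022.

[9] V. Vovk, On a randomness criterion, *Soviet Math. Doklady*, vol. 35(3), pages 656–660, 1987.

[10] S. Walker, New approaches to Bayesian consistency, *Ann. Statist.*, vol. 32(5), pages 2028–2043, 2004.
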